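# Limit Values of the Fixed-Point Subgradient Splitting Method Inside a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fixed-point subgradient splitting method keeps its iterates in a bounded set, and its convergence theorem bounds the lower limit of its objective estimates from above only. We remove the bounded set and determine what the estimates converge to. The objectives are convex and Lipschitz, the constraint operators are proximal mappings, and the optimal value is finite. For step sizes $ak^{-\beta}$ with $0<\beta<1$, we give a necessary and sufficient condition for convergence to the optimal value. If the data are semialgebraic and the duality gap is finite and positive, the estimates always converge. As $\beta$ grows, their limit climbs from the dual value to the primal value in finitely many jumps, located at rational exponents. At a jump, the constant $a$ sweeps out the intermediate values, so every number in the gap is a limit. For semidefinite programs of singularity degree at most $\sigma\ge1$, the primal value is guaranteed exactly when $\beta>1-2^{-\sigma}$.

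**Keywords:** bilevel optimization; duality gap; fixed point; singularity degree; subgradient method

**AMS Subject Classification:** 47J25; 65K05; 90C22; 90C25; 90C46

## 1. Introduction

Selecting a preferred solution of an inverse problem, or of a convex feasibility problem, leads to the model

$$\text{minimize } f(x)+h(Ax)\quad\text{subject to } x\in\operatorname{Fix}T,\ Ax\in\operatorname{Fix}S, \tag{1}$$

with convex functions $f,h$, a matrix $A$, and nonlinear operators $T,S$. Building on the hybrid steepest descent method [2], Nimana [1] proposed the fixed-point subgradient splitting method (FSSM) for (1) with an additional bounded constraint $x\in X$. Its progress is measured by the estimate $F_k=f(Ty_k)+h(SAx_k)$. For nonsummable, square-summable step sizes, [1, Theorem 1] shows that $\liminf F_k$ is at most the optimal value.

Two remarks accompany that theorem. The set $X$ serves to bound the iterates, and may be just a large box [1, Remark 1]. Equality is not asserted, because $F_k$ is evaluated at infeasible points [1, Remark 2]. Together they suggest a question: *if the box is removed, what does $F_k$ converge to?*

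The answer can depend on the step sizes. Consider the following version of Ramana's example [3], with rows and columns indexed by $0,1,2$:

$$\text{minimize } u_{22}\quad\text{subject to } u_{11}=0,\quad u_{22}+u_{01}=1,\quad u\succeq0. \tag{2}$$

Its optimal value is $1$ and its dual value is $0$. Run FSSM with its parameter $\gamma$ and with step sizes $\alpha_k=ak^{-\beta}$. We will see that $F_k\to0$ for $0<\beta<1/2$ and $F_k\to1$ for $1/2<\beta<1$, whereas

$$\lim_{k\to\infty}F_k=\max\{0,\,1-a/\sqrt\gamma\}\qquad\text{for }\beta=1/2. \tag{3}$$

In all three cases, the constraint residuals tend to zero.

Analyses of related methods usually exclude such behavior through boundedness or coercivity [4,5], or through a growth or summability condition [6,7]. Giang-Tran et al. [8] proved that strong duality is equivalent to the convergence in value of *every* asymptotically feasible sequence whose values have upper limit at most the optimum. This does not tell us what a particular method does in the presence of a gap. Ryu, Liu and Yin [9] analyzed Douglas–Rachford splitting on pathological problems, and their optimality guarantees assume strong duality.

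The closest work is that of Tsuchiya et al. [10,11] on semidefinite programs. They perturb the primal and dual problems in a fixed proportion and show that the perturbed values converge to a point of the gap. They also show that certain infeasible interior-point methods have limit values in the gap. The limits of the perturbed values fill the gap when both singularity degrees are one, and may fail to do so for degree two.

In this paper, we compute the limit of FSSM for convex Lipschitz objectives, proximal operators $T,S$, and a finite optimal value.

- Theorems 1 and 2 give criteria for convergence to the optimal value. For the step sizes $ak^{-\beta}$, $0<\beta<1$, the criterion is necessary and sufficient and concerns the whole sequence $\{F_k\}$.
- Theorem 3 describes the limits for every semialgebraic problem with a finite positive gap. They fill the gap, with no restriction on the singularity degree.
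- Theorem 4 gives the exact condition on nonincreasing step sizes for semidefinite programs of a given singularity degree. Square summability suffices for convergence in mean when the degree is one, and does not suffice when it is two.

Section 2 collects the tools. Section 3 presents the method and its analysis, and Section 4 treats semialgebraic data. Section 5 is devoted to semidefinite programs, Section 6 to exactly solvable examples, and Section 7 to conclusions.

## 2. Preliminaries

For a proper lower semicontinuous convex function $\varphi$, the point $\operatorname{prox}_\varphi y$ is the minimizer of $\varphi+\frac12\|\cdot-y\|^2$.

**Fact 1** ([12]). *We have $w=\operatorname{prox}_\varphi y$ if and only if $y-w\in\partial\varphi(w)$. The operator $\operatorname{prox}_\varphi$ is firmly nonexpansive, and its fixed points are the minimizers of $\varphi$.*

A function is *semialgebraic* if its epigraph is a finite union of sets described by finitely many polynomial equations and inequalities. By the Tarski–Seidenberg theorem, minimum values, unique minimizers and unique solutions of equations built from semialgebraic data are semialgebraic in the parameters.

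**Fact 2** ([13]). *A real semialgebraic function on a half-line is eventually monotone. If it tends to zero, then it is $O(r^{-\eta})$ for some $\eta>0$. If $I$ is an interval and $\lambda:I\times(0,\infty)\to(0,\infty)$ is semialgebraic, then for each $v\in I$,*

$$\lambda(v,r)\sim c(v)\,r^{e(v)}\qquad(r\to\infty),$$

*where $c(v)>0$, $e(v)\in\mathbb Q$, and $e$ takes only finitely many values.*

**Fact 3** ([14, Theorem 28.2]). *Let $f$ be a finite convex function, and let $C$ be a convex set whose relative interior meets $\{u:Au=b\}$. If $p=\inf\{f(u):u\in C,\ Au=b\}$ is finite, then there is $y$ such that $f(u)+\langle y,Au-b\rangle\ge p$ for all $u\in C$.*

Given step sizes $\alpha_k$, we write $\tau_k:=\sum_{j\le k}\alpha_j$. We say that $F_k\to p$ *in mean* if

$$\frac1{\tau_k}\sum_{j\le k}\alpha_j|F_j-p|\to0.$$

When $\tau_k\to\infty$, ordinary convergence implies convergence in mean.

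## 3. Method and Its Limit Values

**Problem 1.** *Solve (1) under the following assumptions.*

- (A1) *$f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^m\to\mathbb R$ are convex and $L$-Lipschitz.*
- (A2) *$A\in\mathbb R^{m\times n}$ is nonzero.*
- (A3) *$T=\operatorname{prox}_\varphi$ and $S=\operatorname{prox}_\psi$, where $\varphi,\psi$ are proper, lower semicontinuous and convex, with minimum value $0$.*
- (A4) *The problem is feasible and its optimal value $p$ is finite, but not necessarily attained.*

**Algorithm 1: FSSM without a bounding set.**

**Initialization:** Take $\gamma\in(0,1/\|A\|^2)$, $x_1\in\mathbb R^n$, and a nonincreasing positive sequence with $\alpha_k\to0$ and $\tau_k\to\infty$.

**Iterative Step:** With arbitrary subgradients $h'$ and $f'$, compute

$$
\begin{aligned}
q_k&:=SAx_k, & y_k&:=x_k+\gamma A^\top(q_k-Ax_k)-\alpha_kA^\top h'(q_k),\\
w_k&:=Ty_k, & x_{k+1}&:=w_k-\alpha_kf'(w_k).
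\end{aligned}
$$

**Remark 1.** This is [1, Algorithm 1] with $X=\mathbb R^n$. Assumption (A3) is narrower than the quasi-nonexpansive setting of [1]. It covers metric projections and the proximal operators of [1, Section 5.3]. It also covers the Landweber operator of [1, Section 5.1], since a nonexpansive gradient of a convex function is a proximal mapping [15].

The estimate $F_k$ evaluates $f$ and $h$ at different points, so we work with pairs $\xi=(u,q)\in\mathbb R^n\times\mathbb R^m$. Define

$$F(\xi):=f(u)+h(q),\qquad G(\xi):=\varphi(u)+\gamma\psi(q)+\frac\gamma2\|Au-q\|^2,\qquad N(\xi):=\frac12\|u\|^2.$$

Then $p=\inf\{F(\xi):G(\xi)=0\}$, and the Lagrangian dual value is

$$d:=\sup_{s>0}\ \inf_\xi\,(F+sG)\in[-\infty,p].$$

Let $F_k,G_k,N_k$ denote the values at $\xi_k:=(w_k,q_k)$. Thus $F_k$ is exactly the estimate of [1]. We also put

$$E_k:=F+G/\alpha_k,\qquad e_k:=E_k(\xi_k).$$

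Our first lemma is a counterpart of [1, Lemma 1] in which the comparison point may be infeasible.

**Lemma 1.** *There is $M>0$ such that, for all $k$ and all $\xi=(u,q)$ with $G(\xi)<\infty$,*

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\alpha_k\big(e_k-E_k(\xi)\big)+M\alpha_k^2. \tag{4}$$

*Moreover, $\|x_{k+1}-w_k\|\le L\alpha_k$.*

**Proof.** Write $x=x_k$, $w=w_k$, $\alpha=\alpha_k$, $\eta=h'(q_k)$, and $\pi=Ax-q_k\in\partial\psi(q_k)$. Since $y_k-w\in\partial\varphi(w)$,

$$\|w-u\|^2\le\|x-u\|^2-\|x-w\|^2+2(\varphi(u)-\varphi(w))+2\langle\gamma\pi+\alpha\eta,Au-Aw\rangle.$$

Put $\delta=Au-q$ and $\delta_k=Aw-q_k=\pi+A(w-x)$. Then $Au-Aw=(q-q_k)+(\delta-\delta_k)$, and

$$
\begin{aligned}
\langle\gamma\pi+\alpha\eta,q-q_k\rangle&\le\gamma(\psi(q)-\psi(q_k))+\alpha(h(q)-h(q_k)),\\
2\langle\pi,\delta-\delta_k\rangle&=\|\delta\|^2-\|\delta_k\|^2-\|\delta-\pi\|^2+\|A(w-x)\|^2,\\
\langle\eta,\delta-\delta_k\rangle&\le L\|\delta-\pi\|+L\|A\|\|w-x\|.
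\end{aligned}
$$

With $\kappa=1-\gamma\|A\|^2>0$, these relations yield

$$
\begin{aligned}
\|w-u\|^2\le{}&\|x-u\|^2+2(G(\xi)-G_k)+2\alpha(h(q)-h(q_k))\\
&+\big[2\alpha L\|\delta-\pi\|-\gamma\|\delta-\pi\|^2\big]+\big[2\alpha L\|A\|\|w-x\|-\kappa\|w-x\|^2\big].
\end{aligned}
$$

The two brackets are at most $\alpha^2L^2/\gamma$ and $\alpha^2L^2\|A\|^2/\kappa$. Finally, $\|f'(w)\|\le L$ and the subgradient inequality give

$$\|x_{k+1}-u\|^2\le\|w-u\|^2+2\alpha(f(u)-f(w))+\alpha^2L^2.$$

Both assertions follow. $\square$

For $s,t>0$, define

$$V(s,t):=\min_\xi\,(F+sG+tN).$$

The function being minimized is proper, lower semicontinuous and strongly convex, so it has a unique minimizer $\bar\xi(s,t)$. The function $V$ is finite, concave, and nondecreasing in each variable.

We will use $s\approx1/\alpha_k$ and $t\approx1/\tau_k$. The principle that elapsed time acts as an inverse Tikhonov parameter is well known (see, e.g., [16]). A different two-parameter value function is the basis of [10].

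**Lemma 2.** *The following statements hold.*

1. *We have $\lim_{t\downarrow0}V(s,t)\le d$ for each $s$, and $\lim_{s\to\infty}V(s,t)\ge p$ for each $t$.*
2. *If $t_j\to0$, then $\limsup V(s_j,t_j)\le p$. If $s_j\to\infty$, then $\liminf V(s_j,t_j)\ge d$.*
3. *With $\chi=tN(\bar\xi(s,t))$, every $\rho>0$ satisfies*
$$(1-1/\rho)\chi\le V(s,\rho t)-V(s,t)\le(\rho-1)\chi.$$
4. *If $t_j\to0$ and $V(s_j,t_j)\to p$, then $V(s_j,\rho t_j)\to p$ for every $\rho>0$. If $T$ and $S$ are metric projections, then also $V(\rho s_j,\rho t_j)\to p$.*

**Proof.** The first limit in (1) equals $\inf(F+sG)$. For the second, fix $\xi^\circ$ with $G(\xi^\circ)=0$. Then $V(s,t)\le F(\xi^\circ)+tN(\xi^\circ)$ for all $s$. Hence, for $s\ge1$, the minimizers and the numbers $sG(\bar\xi(s,t))$ are bounded. A cluster point of the minimizers as $s\to\infty$ has $G=0$, so its $F$-value is at least $p$. This proves (1). Statement (2) follows from the same upper bound and from $V(s,t)\ge\inf(F+sG)$.

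For (3), write $\bar\xi(s,t)=(\bar u,\bar q)$. Evaluation at this point gives the upper bound. Strong convexity gives

$$(F+sG+\rho tN)(\xi)\ge V(s,t)+\frac t2\|u-\bar u\|^2+\frac{(\rho-1)t}2\|u\|^2.$$

Minimizing the right-hand side over $u$ gives the lower bound.

In (4), only $\rho<1$ needs proof. Put $\lambda=\rho/2$, $\xi=\bar\xi(s_j,\rho t_j)$ and $\xi'=(1-\lambda)\xi^\circ+\lambda\xi$. Then

$$G(\xi')\le\lambda G(\xi),\qquad N(\xi')\le2N(\xi^\circ)+\lambda\rho N(\xi).$$

Therefore,

$$V(s_j,t_j)\le(1-\lambda)F(\xi^\circ)+\lambda V(s_j,\rho t_j)+2t_jN(\xi^\circ).$$

Let $j\to\infty$, and then let $F(\xi^\circ)\downarrow p$. For projections, take $\xi=\bar\xi(\rho s_j,\rho t_j)$ instead, and use $G(\xi')=\lambda^2G(\xi)\le\lambda\rho G(\xi)$. $\square$

**Theorem 1.** *Consider Algorithm 1 applied to Problem 1.*

- (i) *If $F_k\to p$ in mean, then $V(1/\alpha_k,1/\tau_k)\to p$.*
- (ii) *If $V(1/(2\alpha_k),1/\tau_k)\to p$, then $F_k\to p$ in mean.*

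*If $T$ and $S$ are metric projections, then the condition in (i) is both necessary and sufficient.*

**Proof.** Sum the inequality of Lemma 1 over $j\le k$ with the comparison point $\bar\xi(1/\alpha_k,2/\tau_k)$. Since $E_j\le E_k$ and $\frac12\|x_1-u\|^2\le\|x_1\|^2+2N(\xi)$, we obtain

$$\frac1{\tau_k}\sum_{j\le k}\alpha_je_j\le V(1/\alpha_k,2/\tau_k)+o(1). \tag{5}$$

As $F_j\le e_j$, statement (i) follows from parts 2 and 4 of Lemma 2.

Under the hypothesis of (ii), part 4 of Lemma 2 gives

$$F_k+\frac{G_k}{2\alpha_k}\ge p-o(1)-\frac{N_k}{4\tau_k}. \tag{6}$$

Fix $\varepsilon>0$ and $\xi^\circ=(u^\circ,q^\circ)$ with $G(\xi^\circ)=0$ and $F(\xi^\circ)\le p+\varepsilon$. Put

$$D_k=\|x_{k+1}-u^\circ\|^2/\tau_k,\qquad\lambda_k=\alpha_k/\tau_k.$$

We have $N_k/\tau_k\le D_k+o(1)$, so (4) and (6) imply

$$(1-\lambda_k/2)D_k\le(1-\lambda_k)D_{k-1}+\lambda_k(2\varepsilon+o(1)).$$

Equivalently, with $\lambda_k'=\lambda_k/(2-\lambda_k)$,

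$$D_k\le(1-\lambda'_k)D_{k-1}+\lambda'_k(4\varepsilon+o(1)).$$

Since $\tau_k\to\infty$, we have $\sum\lambda_k=\infty$, and hence $\limsup D_k\le4\varepsilon$. As $\varepsilon$ is arbitrary, $N_k/\tau_k\to0$.

Thus $H_k:=F_k+G_k/(2\alpha_k)-p$ has a nonnegative lower limit. By (5), the weighted means of $H_k+G_k/(2\alpha_k)$ have a nonpositive upper limit. Consequently, the weighted means of $|H_k|$ and of $G_k/\alpha_k$ tend to zero, which proves (ii). The last assertion follows from part 4 of Lemma 2. $\square$

We now turn to power step sizes and to the whole sequence of estimates. For $0<\beta<1$, we say that the *profile* $\omega_\beta$ exists if the limit

$$\omega_\beta(z):=\lim_{r\to\infty}V(zr^\beta,zr^{\beta-1})$$

exists and is finite for every $z>0$.

**Lemma 3.** *If the profile exists, then it is nondecreasing, concave and continuously differentiable. Moreover, $V(s_j,t_j)\to\omega_\beta(z)$ whenever $s_j/t_j\to\infty$ and $s_j^{1-\beta}t_j^\beta\to z\in(0,\infty)$.*

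**Proof.** Monotonicity and concavity pass to the limit, and they imply continuity. Every pair $(s,t)$ equals $(zr^\beta,zr^{\beta-1})$ with $r=s/t$ and $z=s^{1-\beta}t^\beta$. The last assertion therefore follows from monotonicity and continuity.

Apply part 3 of Lemma 2 at $(zj^\beta,zj^{\beta-1})$. The choice $\rho=2$ shows that the corresponding numbers $\chi_j$ are bounded. Any cluster point $\chi$ satisfies

$$(1-1/\rho)\chi\le\omega_\beta(\rho^\beta z)-\omega_\beta(z)\le(\rho-1)\chi\qquad(\rho>0).$$

Letting $\rho\to1$ from either side shows that $\omega_\beta$ is differentiable at $z$. A differentiable concave function has a continuous derivative. $\square$

The next result identifies the limit of $F_k$ as the intercept of a tangent line to the profile.

**Proposition 1.** *Let $\alpha_k=ak^{-\beta}$ with $a>0$ and $0<\beta<1$, and suppose that $\omega=\omega_\beta$ exists. Assume either that $\omega$ is constant, or that $\beta$ is rational and $f,h,\varphi,\psi$ are semialgebraic. Then $G_k=O(\alpha_k)$ and*

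$$\lim_{k\to\infty}F_k=\omega(z)-z\omega'(z),\qquad\text{where }z=\frac1a\Big(\frac{1-\beta}2\Big)^\beta. \tag{7}$$

**Proof.** Set

$$s_k=\frac1{\alpha_k},\qquad t_k=\frac{1-\beta}{2k\alpha_k},\qquad R_k=k^{(1-\beta)/2},\qquad J_k=F+s_kG+t_kN.$$

Then $s_k^{1-\beta}t_k^\beta=z$, so $V_k:=V(s_k,t_k)\to\omega(z)$. The product $t_kR_k^2$ is constant. The main task is to prove that

$$g_k:=J_k(\xi_k)-V_k\ge0$$

tends to zero.

*Step 1: comparison points.* We construct points $\hat\xi_k=(\hat u_k,\hat q_k)$ such that $J_k(\hat\xi_k)-V_k\to0$, the sequence $\zeta_k:=\hat u_k/R_k$ converges, and

$$\sum_{k=K}^{2K}\nu_k\to0\quad(K\to\infty),\qquad\text{where }\nu_k:=\|\zeta_{k+1}-\zeta_k\|.$$

Comparing the minimization problems at $(s_k,t_k)$ and $(s_k/2,t_k/2)$ gives

$$(s_kG+t_kN)(\bar\xi(s_k,t_k))\le2\big(V_k-V(s_k/2,t_k/2)\big)\to2\big(\omega(z)-\omega(z/2)\big). \tag{8}$$

In the semialgebraic case, take $\hat\xi_k=\bar\xi(s_k,t_k)$. By (8), the points $\zeta_k$ are bounded. They are the values at the integers of a semialgebraic curve, so their coordinates are eventually monotone. Hence $\sum\nu_k<\infty$.

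If $\omega$ is constant, take $\hat\xi_k=\bar\xi(s_{2^j},t_{2^j})$ for $2^j\le k<2^{j+1}$. The limit in (8) is now zero. Since $s_k\le2s_{2^j}$ and $t_k\le t_{2^j}$, we obtain $J_k(\hat\xi_k)-V_k\to0$ and $\zeta_k\to0$. On each dyadic block, $\zeta_k$ moves monotonically along a ray toward the origin. This gives the required estimate on $\nu_k$.

*Step 2: the rescaled iterates.* Put

$$\Delta_k=\|x_k/R_k-\zeta_k\|^2,\qquad Y_k=x_{k+1}/R_k,\qquad\mu_k=\alpha_kt_k=\frac{1-\beta}{2k}.$$

We have

$$e_k-E_k(\hat\xi_k)=g_k-t_k\big(N_k-N(\hat\xi_k)\big)-o(1).$$

Insert this into (4) and divide by $R_k^2$. Since $\alpha_k/R_k^2=a/k$ and $\|w_k/R_k-Y_k\|\to0$, we obtain

$$\|Y_k-\zeta_k\|^2-\mu_k(\|Y_k\|^2-\|\zeta_k\|^2)\le\Delta_k-\frac{2a}kg_k+o(1/k)(1+\|Y_k\|^2).$$

Let $\theta_k=R_k/R_{k+1}=1-\mu_k+O(k^{-2})$ and $B_k=\|\theta_kY_k-\zeta_k\|^2$. The identity

$$\|\theta Y-\zeta\|^2=\theta\|Y-\zeta\|^2-\theta(1-\theta)\|Y\|^2+(1-\theta)\|\zeta\|^2$$

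and the boundedness of $\zeta_k$ show that

$$B_k\le\theta_k\Big(\Delta_k-\frac{2a}kg_k\Big)+o(1/k)(1+B_k).$$

Also, $\Delta_{k+1}\le(\sqrt{B_k}+\nu_k)^2\le B_k+\nu_k(1+B_k)+\nu_k^2$. With $c=(1-\beta)/4$, it follows that for large $k$,

$$\Delta_{k+1}+\frac akg_k\le\Big(1-\frac ck\Big)\Delta_k+\varepsilon_k(1+\Delta_k), \tag{9}$$

where $\varepsilon_k\ge0$ and $\Sigma_K:=\sum_{k=K}^{2K}\varepsilon_k\to0$.

Iterating (9) gives

$$\Delta_k\le\exp(\Sigma_K)\big((K/k)^c\Delta_K+\Sigma_K\big)\qquad(K\le k\le2K).$$

Taking $k=2K$ shows that $\Delta_{2^j}\to0$. The same estimate then shows that $\Delta_k\to0$. Summing (9), we obtain

$$\sum_{k=K}^{2K}\frac{g_k}k\to0. \tag{10}$$

Moreover, $w_k/R_k$ converges, so $t_kN_k$ converges. Hence there is a real number $e^*$ with

$$e_k=e^*+g_k+o(1). \tag{11}$$

*Step 3: from averages to the last iterate.* We adapt the suffix-averaging argument of Shamir and Zhang [17] to a growing penalty. The numbers

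$$F_j+\tfrac12s_jG_j\ge V(s_j/2,t_j)-t_jN_j$$

are bounded below, say by $-B$. Thus $H_j:=e_j+B\ge\frac12s_jG_j\ge0$.

Fix $\delta\in(0,1/2)$, let $K$ be large, and put $K'=\lceil(1-\delta)K\rceil$. For $K'\le j<i\le K$,

$$E_i(\xi_j)+B=H_j+\big((i/j)^\beta-1\big)s_jG_j\le\Big(1+\frac{4(K-j)}K\Big)H_j.$$

Define

$$m_j:=\frac{\sum_{i=j}^K\alpha_iH_i}{\sum_{i=j}^K\alpha_i}.$$

Sum (4) over $i=j+1,\dots,K$ with $\xi=\xi_j$. Using $\|x_{j+1}-w_j\|\le L\alpha_j$ and $\alpha_j\le2\alpha_K$, we obtain, with $C=2L^2+M$,

$$m_{j+1}\le\Big(1+\frac{4(K-j)}K\Big)H_j+C\alpha_K.$$

In particular, $H_j\ge(1-4(K-j)/K)\,m_{j+1}-C\alpha_K$. Now $m_j$ is a convex combination of $m_{j+1}$ and $H_j$, in which $H_j$ has weight at most $2/(K-j+1)$. Consequently,

$$m_j\ge\Big(1-\frac8K\Big)m_{j+1}-\frac{2C\alpha_K}{K-j+1}.$$

Since $m_K=H_K$, iteration gives

$$m_{K'}\ge(1-8/K)^{\delta K}H_K-2C\alpha_K\log K.$$

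By (10) and (11), $m_{K'}\to e^*+B$. Hence $\limsup H_K\le\exp(8\delta)(e^*+B)$. Letting $\delta\downarrow0$ and using (11) proves that $g_k\to0$.

*Step 4: identification of the limit.* Put $\Pi_k=s_kG_k+t_kN_k$. We have proved that $F_k+\Pi_k\to\omega(z)$. For every $\rho>0$,

$$F_k+\rho\Pi_k\ge V(\rho s_k,\rho t_k)\to\omega(\rho z).$$

Thus $(\rho-1)\Pi_k\ge\omega(\rho z)-\omega(z)-o(1)$. Letting $\rho\to1$ from both sides gives $\Pi_k\to z\omega'(z)$. Both assertions follow. $\square$

**Theorem 2.** *Consider Problem 1, and let $\alpha_k=ak^{-\beta}$ with $a>0$ and $0<\beta<1$. Then*

$$F_k\to p\quad\Longleftrightarrow\quad\lim_{r\to\infty}V(r^\beta,r^{\beta-1})=p.$$

*In particular, whether $F_k\to p$ does not depend on $a$, on $x_1$, or on the subgradients chosen.*

**Proof.** Suppose that $F_k\to p$. For large $r$, let $k$ be the largest integer with $1/\alpha_k\le r^\beta$. Then $k/r$ tends to a positive constant, so $r^{\beta-1}\ge\rho/\tau_k$ for a fixed $\rho>0$. By Theorem 1 and Lemma 2,

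$$V(r^\beta,r^{\beta-1})\ge V(1/\alpha_k,\rho/\tau_k)\to p.$$

Part 2 of Lemma 2 gives the opposite bound.

Conversely, fix $z>0$ and put $\tilde r=z^{1/\beta}r$. Then $(zr^\beta,zr^{\beta-1})=(\tilde r^\beta,z^{1/\beta}\tilde r^{\beta-1})$. Part 4 of Lemma 2 shows that $\omega_\beta\equiv p$, and Proposition 1 applies. $\square$

## 4. Convex Minimization with Semialgebraic Data

We now describe all the limits. If $d=p$, then Lemma 2 and Theorem 2 give $F_k\to p$ for every $\beta\in(0,1)$. We therefore consider a positive gap.

**Theorem 3.** *In Problem 1, suppose that $f,h,\varphi,\psi$ are semialgebraic and that $-\infty<d<p$. Then there are rational numbers*

$$0=\beta_0<\beta_1<\dots<\beta_J<\beta_{J+1}=1$$

*and real numbers $d=v_0<v_1<\dots<v_J=p$ such that the following statements hold for $\alpha_k=ak^{-\beta}$, $a>0$.*

- (i) *If $\beta_i<\beta<\beta_{i+1}$ for some $0\le i\le J$, then $F_k\to v_i$.*
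- (ii) *If $\beta=\beta_i$ with $1\le i\le J$, then $F_k$ converges to the number (7). This limit is a continuous nonincreasing function of $a$. It tends to $v_i$ as $a\downarrow0$, and to $v_{i-1}$ as $a\to\infty$.*
- (iii) *If $\beta=1$, then $F_k\to p$ in mean. If, in addition, Problem 1 has a solution, then $x_k$ converges to a solution and $F_k\to p$.*

*In (i) and (ii), we have $G_k=O(\alpha_k)$, and the limit does not depend on $x_1$ or on the subgradients chosen. Every number in $[d,p]$ is the limit for some $a>0$ and $\beta\in(0,1)$.*

**Proof.** Fix $v\in(d,p)$ and $r>0$. The function $\lambda\mapsto V(\lambda r,\lambda)$ is concave and nondecreasing. By part 1 of Lemma 2, it is below $v$ for small $\lambda$ and above $v$ for large $\lambda$. It therefore takes the value $v$ at exactly one point $\lambda(v,r)$. This point is semialgebraic in $(v,r)$ and increasing in $v$.

For fixed $\lambda_0>0$, we have $V(\lambda_0r,\lambda_0)>v$ for large $r$. For fixed $s>0$, we have $V(s,s/r)<v$ for large $r$. Hence

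$$\lambda(v,r)\to0,\qquad r\lambda(v,r)\to\infty\qquad(r\to\infty).$$

By Fact 2,

$$\lambda(v,r)\sim c(v)\,r^{\beta(v)-1},$$

where $\beta(v)\in(0,1)\cap\mathbb Q$ is nondecreasing in $v$ and takes finitely many values. Let $\beta_1<\dots<\beta_J$ be the values taken on intervals of positive length, and let $(v_{i-1},v_i)$ be the interiors of these intervals.

For $v\in(v_{i-1},v_i)$, compare $zr^{\beta-1}$ with $\lambda(v,r)$. For large $r$, we obtain

$$
\begin{aligned}
V(zr^\beta,zr^{\beta-1})&>v&&\text{if }\beta>\beta_i,\text{ or if }\beta=\beta_i\text{ and }z>c(v),\\
V(zr^\beta,zr^{\beta-1})&<v&&\text{if }\beta<\beta_i,\text{ or if }\beta=\beta_i\text{ and }z<c(v).
\end{aligned} \tag{12}
$$

By part 2 of Lemma 2, all cluster values lie in $[d,p]$. Thus $\omega_\beta\equiv v_i$ for $\beta_i<\beta<\beta_{i+1}$, and Proposition 1 proves (i).

For $\beta=\beta_i$, the left-hand side of (12) is semialgebraic in $r$ and bounded as $r\to\infty$. Hence $\omega=\omega_{\beta_i}$ exists, and Proposition 1 gives (7). By (12), $\omega(0+)=v_{i-1}$ and $\omega(\infty)=v_i$. By Lemma 3, the function $z\mapsto\omega(z)-z\omega'(z)$ is continuous and nondecreasing. It has the same limits as $\omega$ at $0$ and $\infty$, because

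$$0\le z\omega'(z)\le2\big(\omega(z)-\omega(z/2)\big).$$

Since $z$ is proportional to $1/a$, this proves (ii). The intermediate value theorem then shows that the limits fill $[d,p]$.

For (iii), choose a rational $\tilde\beta\in(\beta_J,1)$. By Fact 2, there is $\eta\in(0,1-\tilde\beta)$ such that

$$V(k^{\tilde\beta},k^{\tilde\beta-1})\ge p-k^{-\eta}$$

for large $k$. Eventually $k^{\tilde\beta}\le1/(2\alpha_k)$ and $k^{\tilde\beta-1}\le1/\tau_k$, so Theorem 1 gives convergence in mean.

The rest is a standard summability argument, as in [6]. For large $k$,

$$H_k:=F_k+\frac{G_k}{2\alpha_k}-p+k^{-\eta}(1+N_k)\ge0.$$

For any solution $u$, inequality (4) with $\xi=(u,Au)$ gives

$$\|x_{k+1}-u\|^2+2\alpha_kH_k+G_k\le\|x_k-u\|^2+O(k^{-1-\eta})(1+\|x_{k+1}-u\|^2).$$

Hence $\|x_k-u\|$ converges and $\sum\alpha_k(H_k+G_k/\alpha_k)<\infty$. Along a subsequence, $F_k\to p$, $G_k\to0$, and $\xi_k$ converges. Since $G$ is lower semicontinuous, the limit of $w_k$ along this subsequence is a solution $u^*$. As $\|x_k-u^*\|$ converges, $x_k\to u^*$. Continuity now gives $F_k\to p$. $\square$

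**Remark 2.** A change of $\gamma$ changes $G$ by at most constant factors. It therefore affects neither the exponents $\beta_i$ nor the values $v_i$. Example 2 below shows that these numbers obey no restrictions beyond those in the theorem.

## 5. Related Problems

In this section, the primal space consists of the symmetric matrices of some order, with the trace inner product. We denote the positive semidefinite cone by $\mathcal K$.

### 5.1. Convex Minimization with Semidefinite Constraints

Consider a feasible problem with finite optimal value,

$$\text{minimize } f(u)\quad\text{subject to } u\in\mathcal K,\ Au=b, \tag{13}$$

where $f$ is convex and Lipschitz and $A\neq0$. This is Problem 1 with $h=0$, $T=P_{\mathcal K}$ and $S\equiv b$.

The problem has *singularity degree at most $\sigma$* if there are faces $\mathcal K=\mathcal K_0\supseteq\dots\supseteq\mathcal K_\sigma$ and matrices $Z_j=A^\top y^{(j)}$ such that

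$$\langle y^{(j)},b\rangle=0,\qquad Z_j\in\mathcal K_{j-1}^*,\qquad\mathcal K_j=\mathcal K_{j-1}\cap Z_j^\perp,$$

and the relative interior of $\mathcal K_\sigma$ contains a feasible point. Every feasible problem has a finite singularity degree [18,19].

**Theorem 4.** *Let $\sigma\ge1$, and let $\{\alpha_k\}$ be as in Algorithm 1. Then $F_k\to p$ in mean for every problem (13) of singularity degree at most $\sigma$ if and only if*

$$\alpha_k\,\tau_k^{\,2^\sigma-1}\to0. \tag{14}$$

*For $\alpha_k=ak^{-\beta}$ with $0<\beta<1$, we have $F_k\to p$ for every such problem if and only if $\beta>1-2^{-\sigma}$. In both statements, necessity already holds for a linear objective with an attained optimum and a finite gap.*

**Proof.** Put $\theta=2^{-\sigma}$. Constants denoted by $C$ depend only on the problem and on $\gamma$.

*Sufficiency.* We repeat Sturm's error-bound argument [18], keeping track of the norm. Let $u\in\mathcal K$, $\varepsilon=\|Au-b\|$ and $R=\max\{\varepsilon,\|u\|\}$. Put $\eta_j=\varepsilon^{2^{-j}}R^{1-2^{-j}}$. We claim that $\operatorname{dist}(u,\mathcal K_j)\le C\eta_j$.

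This is clear for $j=0$. For the inductive step, let $u'$ be the projection of $u$ onto $\mathcal K_{j-1}$. Then $\|u'\|\le R$ and

$$\langle Z_j,u'\rangle\le C(\varepsilon+\|u-u'\|)\le C\eta_{j-1}.$$

The face $\mathcal K_{j-1}$ consists of the positive semidefinite matrices with range in some subspace $U$. The compression of $Z_j$ to $U$ is positive semidefinite. Split $U$ into the kernel and the range of this compression. The diagonal block of $u'$ on the range has trace at most $C\eta_{j-1}$. Since $u'\succeq0$, its off-diagonal block has norm at most $C\sqrt{R\eta_{j-1}}=C\eta_j$. Deleting these blocks gives a point of $\mathcal K_j$. As $\eta_{j-1}\le\eta_j$, the claim follows.

Apply Fact 3 on $\mathcal K_\sigma$, and use the Lipschitz continuity of $f$. We obtain

$$f(u)\ge p-C\big(\varepsilon+\varepsilon^\theta\|u\|^{1-\theta}\big)\qquad(u\in\mathcal K). \tag{15}$$

With $Q=s\varepsilon^2+t\|u\|^2$, we have

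$$\varepsilon^2\le Q/s,\qquad\varepsilon^{2\theta}\|u\|^{2-2\theta}\le Q\,s^{-\theta}t^{\theta-1}.$$

Also, $sG+tN\ge\frac12\min\{1,\gamma\}Q$. Minimization over $Q\ge0$ gives

$$V(s,t)\ge p-C\big(s^{-1}+s^{-\theta}t^{\theta-1}\big). \tag{16}$$

The sufficiency statements now follow from Theorems 1 and 2.

*Necessity.* We attach an objective to a chain of constraints of the kind used in [18]. For matrices indexed by $0,1,\dots,\sigma+1$, consider

$$
\begin{aligned}
\text{minimize}\quad&u_{\sigma+1,\sigma+1}\\
\text{subject to}\quad&u\succeq0,\quad u_{11}=0,\quad u_{jj}=u_{0,j-1}\ \ (2\le j\le\sigma),\\
&u_{\sigma+1,\sigma+1}+u_{0\sigma}=1.
\end{aligned} \tag{17}
$$

The first $\sigma$ equations successively force rows $1,\dots,\sigma$ to vanish, and they supply the matrices $Z_j$. The feasible matrix $\operatorname{diag}(1,0,\dots,0,1)$ lies in the relative interior of the remaining face. Hence the singularity degree is at most $\sigma$, and $p=1$ is attained.

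For $0<x\le1\le R$, define

$$\zeta_0=R,\qquad\zeta_j=R(x/R)^{2^{\sigma-j}}\quad(1\le j\le\sigma).$$

Let $u$ be block diagonal, with blocks $\zeta\zeta^\top/R$ and $1-x$. Then $u\succeq0$, and $u$ satisfies all the equations except the first. Moreover,

$$u_{11}=x^{2^\sigma}R^{1-2^\sigma},\qquad f(u)=1-x,\qquad\|u\|\le R+\sigma+1. \tag{18}$$

Since $f\ge0$ on $\mathcal K$, taking $x=1$ and $R\to\infty$ shows that $d=0$.

Suppose that $\alpha_k\tau_k^{2^\sigma-1}\ge c>0$ along a subsequence. Taking $R=x\sqrt{\tau_k}$ in (18) gives, along this subsequence,

$$V(1/\alpha_k,1/\tau_k)\le1-x+\frac{\gamma x^2}{2c}+\frac{x^2}2+o(1).$$

For small $x$, the right-hand side stays below a constant less than $1$. By Theorem 1, $F_k$ does not converge to $p$ in mean. Finally, for power step sizes, (14) is equivalent to $\beta>1-2^{-\sigma}$. $\square$

**Remark 3.** For nonincreasing step sizes, Kronecker's lemma shows that $\sum\alpha_k^2<\infty$ implies $\alpha_k\tau_k\to0$. The step-size assumption of [1] therefore suffices for singularity degree one. Example 1 shows that it fails for degree two. The sequence $a/k$ suggested in [1, Remark 3] satisfies (14) for every $\sigma$.

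### 5.2. Primal–Dual Pairs of Semidefinite Programs

Let $f=\langle c,\cdot\rangle$ in (13), and suppose that the dual program

$$\text{maximize }\langle b,y\rangle\quad\text{subject to }c-A^\top y\in\mathcal K \tag{19}$$

is feasible. After a change of sign, (19) is Problem 1 with objective $-\langle b,\cdot\rangle$, matrix $A^\top$, $h=0$, $T=I$ and $S=P_{c-\mathcal K}$. Its singularity degree is that of the slack system $Z\in\mathcal K\cap(c+\mathcal R(A^\top))$.

**Corollary 1.** *Suppose that (13) and (19) have a positive duality gap. Let $\beta_1,\dots,\beta_J$ be the exponents given by Theorem 3 for (13).*

- (i) *If $\beta\in(0,1)$ is not one of these exponents, then the primal objective values of FSSM on (13) with exponent $\beta$, and the dual objective values of FSSM on (19) with exponent $1-\beta$, have the same limit.*
- (ii) *If the primal and dual singularity degrees are at most $\sigma\ge1$ and $\sigma^*\ge1$, then*
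$$2^{-\sigma^*}\le\beta_1\le\beta_J\le1-2^{-\sigma}.$$
*In particular, if both degrees are one, then there is a single jump, at $\beta=1/2$.*

**Proof.** Let $V^*$ be the value function of the dual instance, formed with the same $\gamma$. Write

$$\frac{\gamma s}2\|Au-b\|^2=\max_y\Big\{\langle y,b-Au\rangle-\frac{\|y\|^2}{2\gamma s}\Big\}.$$

The resulting saddle function is strongly convex in $u$ and strongly concave in $y$, so the minimum and maximum can be exchanged. This gives

$$V(s,t)=\max_y\Big\{\langle b,y\rangle-\frac{\|y\|^2}{2\gamma s}-\frac{\operatorname{dist}^2(c-A^\top y,\mathcal K)}{2t}\Big\}=-V^*\Big(\frac1{\gamma t},\frac1{\gamma s}\Big).$$

Letting $t\downarrow0$ and then $s\to\infty$ shows that $d$ is the optimal value of (19). The identity also gives

$$\omega^*_{1-\beta}(z)=-\omega_\beta\big(1/(\gamma z)\big).$$

Statement (i) follows from Proposition 1, because both profiles are constant.

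The upper bound in (ii) follows from Theorem 4. For the lower bound, choose $u^\circ$ with $Au^\circ=b$, so that

$$-\langle b,y\rangle=\langle u^\circ,c-A^\top y\rangle-\langle u^\circ,c\rangle.$$

Apply (15) to the slack system with this linear objective, at the point $P_{\mathcal K}(c-A^\top y)$. With $\delta=\operatorname{dist}(c-A^\top y,\mathcal K)$ and $\theta=2^{-\sigma^*}$, we obtain

$$-\langle b,y\rangle\ge-d-C\big(\delta+\delta^\theta(1+\|y\|)^{1-\theta}\big).$$

As in (16), it follows that $\omega^*_{1-\beta}\equiv-d$ when $1-\beta>1-\theta$. Thus $\omega_\beta\equiv d$ for $\beta<\theta$, and so $\beta_1\ge\theta$. $\square$

## 6. Exactly Solvable Examples

**Example 1.** Consider (17). If $0<\beta<1-2^{-\sigma}$, choose $\rho$ with

$$\frac{\beta}{2(2^\sigma-1)}<\rho<\frac{1-\beta}2.$$

Taking $x=1$ and $R=r^\rho$ in (18) shows that $\omega_\beta\equiv0$. Hence $F_k\to0$, although $p=1$. For $\sigma=2$, this includes the square-summable sequence $\alpha_k=k^{-2/3}$. Thus, without the bounding set, the inequality of [1, Theorem 1] can be strict by the full duality gap.

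For $\sigma=1$, problem (17) is (2). Let $\beta=1/2$, so that $z=\sqrt{st}$. Every $u\succeq0$ satisfies

$$\frac{\gamma s}2u_{11}^2+\frac t2u_{00}^2\ge\sqrt\gamma\,z\,u_{00}u_{11}\ge\sqrt\gamma\,z\,u_{01}^2.$$

At the minimizer defining $V$, the number $sG$ is bounded, so $u_{01}=1-u_{22}+o(1)$. The matrices in (18), with $R^2=x^2\sqrt{\gamma s/t}$, attain the resulting lower bound asymptotically. Therefore,

$$\omega_{1/2}(z)=\min_{0\le x\le1}\{1-x+\sqrt\gamma\,zx^2\},$$

and

$$\omega_{1/2}(z)-z\omega_{1/2}'(z)=\max\Big\{0,\,1-\frac1{2\sqrt\gamma\,z}\Big\}.$$

Since $z=1/(2a)$ in (7), this proves (3).

**Example 2.** Let $\beta^*\in(0,1)$ be rational, and put $\kappa=2\beta^*/(1-\beta^*)$. On $\mathbb R^2$, take $A=I$, $h=\psi=0$, and

$$f(u)=|u_1-1|,\qquad\varphi(u)=|u_1|^{1+\kappa}u_2^{-\kappa}\quad(u_2>0).$$

Set $\varphi(0)=0$ and $\varphi=+\infty$ elsewhere. This is a closed convex semialgebraic function. Its case $\kappa=1$ appears in examples in [8,9].

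Minimizing over $u_2$ gives a constant $C>0$ such that

$$V(s,t)=\min_{0\le x\le1}\big\{1-x+Cs^{1-\beta^*}t^{\beta^*}x^{1+\beta^*}\big\}+O(t).$$

Along $(s,t)=(zr^\beta,zr^{\beta-1})$, the coefficient $s^{1-\beta^*}t^{\beta^*}$ equals $zr^{\beta-\beta^*}$. Hence the limit of $F_k$ jumps from $0$ to $1$ at $\beta^*$. Multiplying $f$ by a positive constant scales the jump, and value functions add under direct sums. After adding a constant to the objective, we can therefore realize any lists $\{\beta_i\}$ and $\{v_i\}$ allowed by Theorem 3.

## 7. Conclusions

We studied FSSM without its bounding set, for convex Lipschitz objectives and proximal constraint operators. For semialgebraic problems with a finite positive duality gap and step sizes $ak^{-\beta}$, $0<\beta<1$, the objective estimate converges. Its limit is given by (7), and the step sizes can place it anywhere in the gap while the residuals vanish. For semidefinite programs, the singularity degree determines exactly which nonincreasing step sizes guarantee convergence in mean to the primal value. Our analysis uses the potentials $\varphi$ and $\psi$, so it does not cover general cutters such as subgradient projections.
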